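\documentclass[11pt,leqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\dd}{\bar\partial}

\title{Convergence beyond order one half in time for parabolic control problems on evolving surfaces with pointwise state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear-quadratic parabolic control problem of Hinze and Kr\"oner on a smoothly evolving closed surface. Finitely many unconstrained, time dependent controls act through profiles $f_i\in H^1$. The state starts from a positive function in $H^2$ and has to remain nonnegative. For linear finite elements on quasi-uniform meshes and the implicit Euler scheme we improve the error bound for control and state from $h^{1/2}+\tau^{1/4}$ to $h+\tau^{1/2}$, and we show that the exponent $1/2$ cannot be increased. For a damped midpoint scheme of the same cost we prove the bound $h+\tau^{4/5}$, which becomes $h+\tau$ if $f_i\in H^2$. The upper bounds hold up to a factor $|\log h|^{3/4}$, on arbitrary time grids with $h$ and $\tau|\log h|^{1/2}$ small, and without assumptions on the active set.
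\end{abstract}

\section{Introduction}
The concentration of a surfactant on a fluid interface, or of a protein on a cell membrane, obeys an advection-diffusion equation on a moving surface, cf.\ \cite{DE}. If one controls such a process by adding and withdrawing material, the concentration must not become negative. Hinze and Kr\"oner \cite{HK} model this by a linear-quadratic problem with right-hand side $\sum_{i=1}^m u_i(t)f_i(x)$ and constraint $y\ge0$. They use variational discretization \cite{H} with linear finite elements and the lowest order discontinuous Galerkin (implicit Euler) scheme. Assuming $f_i\in H^1\cap L^\infty$, a positive initial value $y_0\in H^2$, a target in $H^1(0,T;L^2)$ and $\tau=o(\rho^{-2})$, they bound the \emph{squared} errors of control and state by
\begin{equation}\label{old}
c\rho\,(h+\sqrt\tau),\qquad \rho=\rho(h)=\sqrt{|\log h|}.
\end{equation}

We keep these assumptions on initial value and target and let $f_i\in H^s$ for some $s\in[1,2]$, so that $s=1$ covers the data of \cite{HK}. In Theorem \ref{main} we replace (\ref{old}) by
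\begin{align}
&c\,(\rho^3h^2+\rho^2\tau)&&\text{for the scheme of \cite{HK}},\label{newE}\\
&c\rho^3\big(h^2+\tau^{8/(6-s)}\big)&&\text{for a damped midpoint scheme},\label{newM}
\end{align}
for small $h$ and $\tau$, where (\ref{newM}) also requires $\rho\tau$ to be small. The second scheme differs from the first by one weight per time step, and its optimal control is still piecewise constant. Its order in time is at least $4/5$ for $s=1$ and is $1$ for $s=2$. The change of scheme is necessary: by Theorem \ref{lower}, no order larger than $1/2$ holds for the Euler scheme in general, even for polynomial $f_i$ and $y_0$ on the stationary unit sphere. Order $1$ is optimal for piecewise constant controls. We do not know whether $4/5$ is optimal for $s=1$, and we prove no lower bound in $h$.

The Euclidean model for (\ref{old}) is due to Deckelnick and Hinze \cite{DH}. Constraints pointwise in space and time in Euclidean domains were analysed further by Gong and Hinze \cite{GH}, with additional control bounds, and by Christof and Vexler \cite{CV}, for distributed controls. Constraints on spatial averages are treated in \cite{MRV,LVW}. To our knowledge the best general rate in this literature is $h+\sqrt\tau$ up to logarithms. Thus (\ref{newE}) brings the surface problem to the Euclidean level, and (\ref{newM}) passes that level. For constraints on the control instead of the state we refer to \cite{V} for evolving surfaces and to \cite{DHV} for Crank--Nicolson time stepping.

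Our proof rests on two observations. First, an average in time of a feasible control is feasible up to second order. This is related to the difference quotient method for variational inequalities, cf.\ \cite{F}. Second, for the constraint $y\geq0$ a control can be switched off without losing feasibility, so that one can average across the final time. Together they give $u\in H^1(0,T)$. Regularity in time for other state constrained parabolic problems was obtained in \cite{L,BJ}. We then average \emph{both} optimal controls, the continuous and the discrete one, on a scale $\ep\ge\tau$ and insert each into the optimality condition of the other. Feasibility is restored with a Slater point as in \cite{M}. Damping the Crank--Nicolson scheme near $t=0$ and estimating with weights in time are ideas of Luskin and Rannacher \cite{LR,R}.

Sections \ref{s2} and \ref{s3} treat the state equation and the optimization problem. The finite element tools are collected in Section \ref{s4}. We discretize the state equation in Section \ref{s5} and the control problem in Section \ref{s6}. The error estimate is proved in Section \ref{s7} and the lower bounds in Section \ref{s8}.

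\section{State equation}\label{s2}
Let $\Gamma\subset\R^3$ be a smooth, closed, orientable, embedded surface, and let $\Psi(\cdot,t)$, $0\le t\le T$, be a smooth family of embeddings of $\Gamma$ with $\Psi(\cdot,0)=\mathrm{id}$. As in \cite[Section 2]{HK} we pull the equation $\dot y+y\,\nabla_{\Gamma(t)}\cdot\Psi_t-\Delta_{\Gamma(t)}y=F$ back from $\Gamma(t)=\Psi(\Gamma,t)$ to $\Gamma$, where it reads
\begin{equation}\label{state}
y_t+Ly=F,\quad y(0)=y_0,\qquad L(t)w=-\nabla_i(a^{ij}\nabla_jw)+b^i\nabla_iw+b^0w .
\end{equation}
We only use that the coefficients are smooth and that $(a^{ij})$ is symmetric and positive definite. We extend them with these properties to $0\le t\le T':=T+1$. The solution of (\ref{state}) is $G(F)$, and $G_0(F)$ is the solution with initial value zero. Primes on operators denote time derivatives.

We write $(\cdot,\cdot)$ for $L^2$ products, $\|w\|_k=\|(1-\Delta_\Gamma)^{k/2}w\|_{L^2(\Gamma)}$ for the norm of $H^k=H^k(\Gamma)$, $k\in\R$, and $\|w\|_\infty$ for the norm of $L^\infty(\Gamma)$. The norm of $L^2(0,T';H^k)$ is $\tn{\cdot}_k$. Constants $c$ may depend on the data, but not on $h$, the time grid or the parameter $\ep$ below. G{\aa}rding's inequality
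\begin{equation}\label{gar}
(Lw,w)_{H^{k+1}}\ge c_1\|w\|_{k+2}^2-c\|w\|_{k+1}^2,\qquad c_1>0,
\end{equation}
yields for every $k\in\R$ the unique solvability of (\ref{state}) with
\begin{equation}\label{mr}
\sup_t\|y\|_{k+1}+\tn{y}_{k+2}+\tn{y_t}_k\le c\big(\|y_0\|_{k+1}+\tn{F}_k\big).
\end{equation}
By the maximum principle the homogeneous equation preserves nonnegativity and strict positivity and is stable in $L^\infty$. We also need the two-dimensional inequalities of Agmon, Brezis--Gallou\"et and Sobolev: for $h\le e^{-1}$ and $p\ge2$,
\begin{equation}\label{sob}
\|w\|_\infty^2\le c\|w\|_0\|w\|_2,\qquad
\|w\|_\infty\le c\big(\rho\|w\|_1+h^2\|w\|_2\big),\qquad
\|w\|_{L^p}\le c\sqrt p\,\|w\|_1 .
\end{equation}

Throughout the paper we assume
\begin{equation}\label{ass}
y_0\in H^2,\quad \min_\Gamma y_0>0,\qquad f_1,\dots,f_m\in H^s\quad\text{for some } s\in[1,2].
\end{equation}
Let $Bv=\sum_i v_i(t)f_i$ and $U=L^2(0,T;\R^m)$. Elements of $U$ are extended by zero for $t>T$. The norm of $L^2(0,\infty;\R^m)$ is $\|\cdot\|$.

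\begin{lemma}\label{reg}
Let $v\in H^2(0,\infty;\R^m)$ with $v'(0)=0$. Put $z=G(Bv)$, $r=z_{tt}-G_0(Bv'')$ and $A=\|y_0\|_2+\|v\|_{H^1}$. Then
\begin{gather}
\sup_t\big(\|z\|_2+\|z_t\|_0+\|tz\|_3+\|t^2r\|_2\big)+\sum_{j=0}^2\tn{t^{j/2}z_t}_{j+1}\le cA,\label{r1}\\
\sup_t\big(\|tz\|_{s+1}+\|t^2z_t\|_{s+1}\big)+\tn{tz}_{s+2}+\tn{t^2z_t}_{s+2}\le cA,\label{r2}\\
\sum_{j=0}^3\tn{t^{j/2}z_{tt}}_{j-1}\le c\big(A+\|v'\|^{s/2}\|v''\|^{1-s/2}\big).\label{r3}
\end{gather}
\end{lemma}
\begin{proof}
We use (\ref{mr}) and the identity $(\partial_t+L)(t^jw)=t^j(w_t+Lw)+jt^{j-1}w$. Taking $k=1$ for $z$ and $k=s$ for $tz$ we bound $\sup\|z\|_2$, $\tn{z}_3$ and the terms with $tz$ in (\ref{r2}). Next,
\[
(\partial_t+L)z_t=Bv'-L'z,\qquad \|z_t(0)\|_0=\|Bv(0)-L(0)y_0\|_0\le cA .
\]
We apply (\ref{mr}) successively to $z_t$, $tz_t$, $t^2z_t$ with $k=-1,1,s$. This gives
\[
\sup\|z_t\|_0+\tn{z_t}_1+\sup\|tz_t\|_2+\tn{tz_t}_3\le cA
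\]
and the rest of (\ref{r2}). The bound for $t^{1/2}z_t$ follows by interpolation, and the bound for $\|tz\|_3$ by elliptic regularity from $Lz=Bv-z_t$.

The function $r$ solves $r_t+Lr=g:=-2L'z_t-L''z$, where $\|r(0)\|_{-2}+\tn{g}_{-1}+\tn{tg}_1\le cA$. Applying (\ref{mr}) to $r$, $tr$, $t^2r$ with $k=-3,-1,1$ and interpolating we obtain
\[
\sup\|t^2r\|_2+\sum_{j=0}^4\tn{t^{j/2}r}_{j-1}\le cA .
\]
Finally, $v'(0)=0$ implies $G_0(Bv'')=Bv'-G_0(LBv')$. Hence $\tn{G_0(Bv'')}_s\le c\|v'\|$, while $\tn{G_0(Bv'')}_{s+2}\le c\|v''\|$. Interpolation bounds $\tn{G_0(Bv'')}_2$ and proves (\ref{r3}).
\end{proof}

For $0<\ep\le1$ and $w\in L^2(0,\infty;\R^m)$ let $v=M_\ep w\in H^2(0,\infty;\R^m)$ solve
\[
v-\ep^2v''=w\quad\text{in }(0,\infty),\qquad v'(0)=0 .
\]
Testing with $v$, with $g\in H^1(0,\infty;\R^m)$ and with $v''$ shows that
\begin{gather}
\|v\|\le\|w\|,\qquad \ep\|v'\|\le\|w\|,\qquad (g,v-w)=-\ep^2(g',v'),\label{m1}\\
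\|v'\|\le\|w'\|,\qquad \ep^{-1}\|v-w\|=\ep\|v''\|\le\|w'\|\qquad\text{if } w\in H^1(0,\infty;\R^m).\label{m2}
\end{gather}
The matching operation on states is defined as follows. Fix $t_*\in(0,T)$, to be chosen in Section \ref{s3}, and $0\le\chi\in C_c^\infty(t_*/3,T')$ with $\chi=1$ on $[t_*/2,T+\frac12]$. For $t\in[t_*,T]$ put
\[
K_\ep z(t)=\int_0^{T'}\chi(t')\,\kappa(t'-t)\,z(t')\,dt',\qquad \kappa(t')=\frac1{2\ep}e^{-|t'|/\ep}.
\]

\begin{lemma}\label{comm}
For $w\in U$ and $t\in[t_*,T]$,
\[
\|G(BM_\ep w)(t)-K_\ep G(Bw)(t)\|_\infty\le c\ep^2\big(\|y_0\|_2+\|M_\ep w\|_{H^1}\big).
\]
\end{lemma}
\begin{proof}
Let $v=M_\ep w$ and let $z$, $r$ be as in Lemma \ref{reg}. Then $G(Bw)=z-\ep^2z_{tt}+\ep^2r$. Since $\kappa-\ep^2\kappa''$ is the Dirac measure at $0$, integration by parts gives
\[
K_\ep G(Bw)(t)=z(t)-\ep^2\int\big(2\chi'\kappa'(\cdot-t)+\chi''\kappa(\cdot-t)\big)z\,dt'+\ep^2K_\ep r(t).
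\]
On the support of $\chi'$ the functions $\kappa(\cdot-t)$ and $\kappa'(\cdot-t)$ are bounded uniformly in $\ep$ and $t$. The claim follows from (\ref{r1}).
\end{proof}

\section{Optimization problem}\label{s3}
Let $\alpha>0$ and $y_g\in H^1(0,T;L^2(\Gamma))$, and let $\beta^2$ be the ratio of the area elements of $\Gamma(t)$ and $\Gamma$. The problem of \cite{HK}, written on $\Gamma$, is
\begin{equation}\label{P}
\begin{cases}
\displaystyle\min_{v\in U}J(v):=\frac12\int_0^T\|\beta(G(Bv)-y_g)\|_0^2\,dt+\frac\alpha2\|v\|^2\\[1ex]
\text{s.t. } G(Bv)\ge0\text{ on }\Gamma\times[0,T].
\end{cases}
\end{equation}
There is $\delta>0$ with $G(0)\ge\delta$. The feasible set is therefore nonempty, closed and convex, and (\ref{P}) has a unique solution $u$ with state $y$. We have $\|u\|\le C_0$, where $C_0^2=2(J(0)+1)/\alpha$. By (\ref{mr}) and (\ref{sob}), $\|G(Bv)(t)-y_0\|_\infty\le ct^{1/4}$ for $\|v\|\le C_0$. We fix $t_*$ such that
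\begin{equation}\label{early}
G(Bv)\ge\delta/2\quad\text{on }\Gamma\times[0,t_*]\quad\text{whenever }\|v\|\le C_0 .
\end{equation}
If $G(Bv)\ge-\eta$ with $\eta\ge0$, then $\frac{\delta}{\delta+\eta}v$ is feasible. The optimality of $u$ thus implies
\begin{equation}\label{VI}
(J'(u),v-u)_U\ge-c\eta\qquad\text{if }\|v\|\le C_0\text{ and } G(Bv)\ge-\eta\text{ on }\Gamma\times[0,T].
\end{equation}

\begin{theorem}\label{H1}
The functions $u$ and $J'(u)$ belong to $H^1(0,T;\R^m)$ and vanish at $T$. In other words, their extensions by zero belong to $H^1(0,\infty;\R^m)$.
\end{theorem}
\begin{proof}
We have $J'(u)=\alpha u+g$ with $g_i=(p,f_i)$, where
\begin{equation}\label{adj}
-p_t+L^*p=\beta^2(y-y_g),\qquad p(T)=0 .
\end{equation}
As $p_t\in L^2(0,T;L^2)$, the extension of $g$ by zero is in $H^1(0,\infty;\R^m)$.

Since $u=0$ for $t>T$, the maximum principle gives $G(Bu)\ge0$ up to time $T'$, so that $K_\ep G(Bu)\ge0$. Let $v=M_\ep u$. By Lemma \ref{comm} and (\ref{early}),
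\begin{equation}\label{almost}
G(Bv)\ge-c\ep^2(1+\|v'\|)\quad\text{on }\Gamma\times[0,T].
\end{equation}
Because $J'(u)$ vanishes for $t>T$, the product in (\ref{VI}) may be taken over $(0,\infty)$. With $u=v-\ep^2v''$ we get
\[
\alpha\ep^2\|v'\|^2+\alpha\|u-v\|^2+\ep^2(g',v')=(J'(u),u-v)\le c\ep^2(1+\|v'\|).
\]
Hence $\|v'\|\le c$ and $\|u-v\|\le c\ep$. Now let $\ep\to0$.
\end{proof}

\section{Finite elements on surfaces}\label{s4}
Let $\Gamma_h$ be a quasi-uniform family of polyhedral surfaces of mesh size $h$, made of triangles with vertices $x_j\in\Gamma$, such that the closest point projection $\pi:\Gamma_h\to\Gamma$ is bijective. We identify functions on $\Gamma_h$ and $\Gamma$ through $\pi$. Let $X_h$ be the space of continuous, piecewise linear functions and $I_h$ the nodal interpolation. The product and norm of $L^2(\Gamma_h)$ are $(\cdot,\cdot)_h$ and $\|\cdot\|_h$. We use the usual interpolation, inverse and geometric estimates \cite{Dz,BS}, in particular
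\begin{equation}\label{fe}
|(v,w)_h-(v,w)|\le ch^2\|v\|_0\|w\|_0,\qquad \|\phi\|_\infty\le c\rho\|\phi\|_1\quad(\phi\in X_h).
\end{equation}

The bilinear form of $L(t)$ is $a=a^{\rm p}+a^{\rm l}$, where $a^{\rm p}$ is the principal part. We regard $\mathbf a=(a^{ij})$ and $\mathbf b=(b^i)$ as a tangential matrix and vector in $\R^3$. As in \cite{HK}, the form $a_h=a_h^{\rm p}+a_h^{\rm l}$ results from applying the edge midpoint rule on each triangle to
\[
(\mathbf a\circ\pi)\nabla_{\Gamma_h}\psi\cdot\nabla_{\Gamma_h}\phi+\big((\mathbf b\circ\pi)\cdot\nabla_{\Gamma_h}\psi+(b^0\circ\pi)\psi\big)\phi .
\]
On a triangle, the second derivatives of this integrand are bounded by $c(|\psi|+|\nabla\psi|)(|\phi|+|\nabla\phi|)$. The component of $\nabla_{\Gamma_h}\phi$ tangential to $\Gamma$ is $\nabla_\Gamma\phi+O(h^2)|\nabla_\Gamma\phi|$. Therefore
\begin{equation}\label{cons}
|\partial_t^j(a_h-a)(\psi,\phi)|\le ch^2\|\psi\|_1\|\phi\|_1,\qquad \psi,\phi\in X_h,\quad j=0,1,2,
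\end{equation}
and the same holds for each of the two parts. Integration by parts in $a^{\rm l}$ and the inverse estimate give
\begin{equation}\label{low}
|a_h^{\rm l}(\psi,\phi)|\le c\min\{\|\psi\|_1\|\phi\|_0,\ \|\psi\|_0\|\phi\|_1\}.
\end{equation}
Fix $\lambda$ such that $\tilde a=a+\lambda(\cdot,\cdot)$ and $\tilde a_h=a_h+\lambda(\cdot,\cdot)_h$ are uniformly coercive. We define operators $L_h(t)$, $P_h$, $Q_h$, $R_h(t)$ with values in $X_h$ by
\begin{gather*}
(L_h\psi,\phi)_h=a_h(\psi,\phi),\qquad (P_hw,\phi)_h=(w,\phi)_h,\\
(Q_hw,\phi)_h=(w,\phi),\qquad \tilde a_h(R_hw,\phi)=\tilde a(w,\phi)
\end{gather*}
for all $\phi\in X_h$. Then
\begin{equation}\label{ops}
(L_h+\lambda)R_h=Q_h(L+\lambda),\quad \|(P_h-Q_h)w\|_0\le ch^2\|w\|_0,\quad \|L_h\phi\|_0\le ch^{-2}\|\phi\|_0 .
\end{equation}
The next lemma adapts classical arguments, among them the weighted norm technique \cite[Chapter 8]{BS}.

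\begin{lemma}\label{ritz}
For $k=1,2$, uniformly in $t$,
\begin{gather}
\|w-P_hw\|_0+\|w-Q_hw\|_0+\|w-R_hw\|_0+\|R_h'w\|_0+\|R_h''w\|_0\le ch^k\|w\|_k,\label{ri1}\\
\|w-R_hw\|_\infty\le ch\|w\|_2,\qquad \|w-R_hw\|_\infty\le c\rho^3h^2\|w\|_3 .\label{ri2}
\end{gather}
\end{lemma}
\begin{proof}
The bound for $P_h$ is standard, and the one for $Q_h$ follows from (\ref{ops}). Differentiating the definition of $R_h$ gives $\|\partial_t^jR_hw\|_1\le c\|w\|_1$. By (\ref{fe}) and (\ref{cons}), $e=R_hw-w$ thus satisfies
\[
\big|\partial_t^j[\tilde a(e,\phi)]\big|\le ch^2\|w\|_1\|\phi\|_1,\qquad\phi\in X_h,\quad j=0,1,2 .
\]
Coercivity yields, successively in $j$, $\|\partial_t^je\|_1\le ch^{k-1}\|w\|_k$. The Aubin--Nitsche argument then yields $\|\partial_t^je\|_0\le ch^k\|w\|_k$. In this step the terms with derivatives of the form are estimated by $|(\partial_t^l\tilde a)(\partial_t^ie,\varphi)|\le c\|\partial_t^ie\|_0\|\varphi\|_2$, $i<j$, where $\varphi$ is the dual solution. This proves (\ref{ri1}). The first bound in (\ref{ri2}) follows by comparison with $I_hw$ and an inverse estimate.

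Let $\tilde R$ be the Galerkin projection for $\tilde a$. Since $\|\tilde Rw-R_hw\|_1\le ch^2\|w\|_1$, it suffices by (\ref{fe}) to prove the second bound for $\tilde R$. Given $x^0\in\Gamma$, choose $\delta_0$ supported in a triangle containing $x^0$, with $|\delta_0|\le ch^{-2}$ and $(\phi,\delta_0)=\phi(x^0)$ on $X_h$. Let $\tilde a(\cdot,g)=(\cdot,\delta_0)$ on $H^1$, let $g_h\in X_h$ be the Galerkin approximation of $g$, and put $E=g-g_h$, $\psi=I_hg-g_h$. From $\|g\|_2\le c/h$ we get
\[
\|E\|_0+h\|E\|_1+\|\psi\|_0+h\|\psi\|_1\le ch .
\]
Moreover $\|g_h\|_1\le c\rho$ by (\ref{fe}), hence $\|g\|_1\le c\rho$. Put $\sigma=(|x-x^0|^2+h^2)^{1/2}$. Elliptic regularity for the components of $(x-x^0)g$ shows $\|\sigma\nabla^2g\|_0\le c\rho$. For
\[
\zeta=\sigma^2E-I_h(\sigma^2\psi)=\sigma^2(g-I_hg)+(1-I_h)(\sigma^2\psi)
\]
elementwise interpolation estimates, with $|\nabla^2(\sigma^2\psi)|\le c(|\psi|+\sigma|\nabla\psi|)$, give $\|\sigma^{-1}(|\zeta|+|\nabla\zeta|)\|_0\le c\rho h$. By $|\nabla\sigma|\le1$ and Galerkin orthogonality,
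\[
\tilde a(\sigma E,\sigma E)\le\tilde a(\sigma^2E,E)+c\|E\|_0^2=\tilde a(\zeta,E)+c\|E\|_0^2\le c\rho h(\|\sigma E\|_1+h).
\]
Thus $\|\sigma E\|_1\le c\rho h$. As $\|\sigma^{-1}\|_0\le c\rho$, we obtain $\|E\|_{W^{1,1}}\le c\rho^2h$. With $p=2+|\log h|$ in (\ref{sob}), $\eta=w-I_hw$ satisfies
\[
\|\eta\|_\infty+h\|\nabla\eta\|_\infty\le ch^{2-2/p}\|w\|_{W^{2,p}}\le c\rho h^2\|w\|_3 .
\]
The claim follows from $(\tilde Rw-I_hw)(x^0)=\tilde a(\eta,g_h)=(\eta,\delta_0)-\tilde a(\eta,E)$.
\end{proof}

\section{Discretization of the state equation}\label{s5}
Take any grid $0=t_0<\dots<t_N=T$, with intervals $I_n=(t_{n-1},t_n)$ of length $\tau_n$ and $\tau=\max\tau_n$. Let $\Pi$ be the averaging over the $I_n$ and $I_\tau$ the piecewise linear interpolation in time. Put $\omega_n=t_n+6\tau$. We consider two choices of weights $\theta_n$, each with two auxiliary parameters for the analysis:
\[
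\begin{array}{llll}
\text{(E)}\quad&\theta_n=1,&\bar\tau=0,\quad&\ep=\tau^{1/2},\\[1ex]
\text{(M)}&\theta_n=\dfrac12+\dfrac{3\tau_n}{\omega_n},\quad&\bar\tau=\tau,&\ep=\tau^{4/(6-s)}.
\end{array}
\]
From now on $h$, $\tau$ and $\rho\bar\tau$ are smaller than a suitable positive constant. In both cases
\begin{equation}\label{par}
\theta_n\le1,\qquad(2\theta_n-1)\omega_n\ge6\tau_n,\qquad\tau\le\ep,\qquad\tau^2\ep^{s/2-1}\le\ep^2 .
\end{equation}
Our goal is an error bound in terms of
\[
\E=\rho^3(h^2+\bar\tau^2)+\rho^2\ep^2 .
\]
Write $\dd X^n=(X^n-X^{n-1})/\tau_n$, $X^{n,\theta}=\theta_nX^n+(1-\theta_n)X^{n-1}$ and $t_n^\theta=t_{n-1}+\theta_n\tau_n$. The operators $L^n$, $L_h^n$, $R_h^n$ are taken at time $t_n^\theta$. The discrete state $Y=G_{h,\tau}(Bv)$ is given by
\begin{equation}\label{scheme}
\dd Y^n+L_h^nY^{n,\theta}=P_hB\Pi v|_{I_n},\qquad Y^0=P_hy_0 .
\end{equation}
Case (E) is the scheme of \cite{HK}. Case (M) is the damped midpoint scheme; its weights do not depend on $s$. For the analysis we also use the semidiscrete state $Z$, defined by
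\[
\dd Z^n+L^nZ^{n,\theta}=B\Pi v|_{I_n},\qquad Z^0=y_0 .
\]
As functions of time, $Y$ and $Z$ are piecewise linear on $[0,T]$. They and the interpolants $I_\tau z$ are continued to $(T,T']$ by solving $w_t+Lw=0$. Sequences such as $X^\theta=(X^{n,\theta})$, $\dd X$ and $\omega$ are regarded as constant on each $I_n$ and zero for $t>T$.

We first show that both schemes are smoothing. Define $\Lambda(t)$ on $X_h$ by $(\Lambda\psi,\phi)_h=a_h^{\rm p}(\psi,\phi)+(\psi,\phi)_h$. The discrete norms $\|\Lambda(t)^{l/2}\phi\|_h$ are equivalent to $\|\phi\|_l$ for $l=0,1$, and to $\sup_{\psi\in X_h}(\phi,\psi)_h/\|\psi\|_1$ for $l=-1$.

\begin{lemma}\label{stab}
Let $k\in\R$, $j\in\{0,1,2,3\}$ and $\dd X^n+L^nX^{n,\theta}=F^n+\tilde F^n$. Then
\begin{multline*}
\max_n\omega_n^{j/2}\|X^n\|_{k+1}+\tn{\omega^{j/2}X^\theta}_{k+2}\\
\le c\Big(\tau^{j/2}\|X^0\|_{k+1}+\tn{\omega^{j/2}F}_k+\sum_n\tau_n\|\tilde F^n\|_{k+1}+j\tn{\omega^{(j-1)/2}X^\theta}_{k+1}\Big).
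\end{multline*}
For $k\in\{-2,-1,0\}$ the same holds in $X_h$ with $L_h^n$ in place of $L^n$ and with the discrete norms, taken at time $t_n$ for $X^n$ and at time $t_n^\theta$ otherwise.
\end{lemma}
\begin{proof}
Let $|\cdot|$ be the norm of index $k+1$, at time $t_n^\theta$ in the discrete case. By (\ref{low}), inequality (\ref{gar}) holds for $L_h^n$ and the discrete norms if $k\in\{-2,-1,0\}$. Testing with $2\tau_nX^{n,\theta}$ in the product belonging to $|\cdot|$ gives
\begin{multline*}
|X^n|^2-|X^{n-1}|^2+(2\theta_n-1)|X^n-X^{n-1}|^2+c_1\tau_n\|X^{n,\theta}\|_{k+2}^2\\
\le c\tau_n\big(\|F^n\|_k^2+|\tilde F^n||X^{n,\theta}|+|X^{n,\theta}|^2\big).
\end{multline*}
We multiply by $\omega_n^j$ and use
\[
(\omega_n^j-\omega_{n-1}^j)|X^{n-1}|^2\le2j\tau_n\omega_n^{j-1}\big(|X^{n,\theta}|^2+|X^n-X^{n-1}|^2\big).
\]
By (\ref{par}) the last term is absorbed on the left. In the discrete case, moving the time in $|\cdot|$ to $t_n$ or $t_{n-1}$ changes this norm by a factor $1+O(\tau_n)$, because $|k+1|\le1$. Since $\omega_n\le2\omega_{n-1}$ and $\omega_0=6\tau$, summation and the discrete Gronwall inequality finish the proof.
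\end{proof}

With $j=0$ and $k=1$ or $k=s$ we obtain
\begin{gather}
\max_n\|Z^n\|_2+\tn{\dd Z}_1\le c(\|y_0\|_2+\|v\|),\label{Z1}\\
\max_n\|Z^n\|_{s+1}+\tn{\dd Z}_s\le c\|v\|\quad\text{if } y_0\text{ is replaced by }0.\label{Z2}
\end{gather}
The following estimates also hold with $y_0$ replaced by $0$.

\begin{lemma}\label{first}
Let $v\in U$, $z=G(Bv)$ and $A=\|y_0\|_2+\|v\|$. Then, for all $n$,
\begin{gather}
\|z(t_n)-Z^n\|_0\le c\tau A,\qquad\|z(t_n)-Z^n\|_\infty+\sup_t\|z-Z\|_1\le c\sqrt\tau A,\label{f1}\\
\tn{(Z-Y)^\theta}_0\le ch^2A,\label{f2}\\
\|Z^n-Y^n\|_0+\rho^{-1}\|Z^n-Y^n\|_\infty\le c(h+\bar\tau)A .\label{f3}
\end{gather}
\end{lemma}
\begin{proof}
The values $z^n=z(t_n)$ satisfy
\begin{equation}\label{res}
\dd z^n+L^nz^{n,\theta}=B\Pi v+\Res^n,\qquad z^0=y_0,
\end{equation}
with $\Res^n=L^nz^{n,\theta}-\Pi(Lz)$, and
\begin{equation}\label{res1}
\|\Res^n\|_k\le c\int_{I_n}\big(\|z\|_{k+2}+\|z_t\|_{k+2}\big)dt .
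\end{equation}
Hence $\tn{\Res}_{-1}\le c\tau A$, and Lemma \ref{stab} gives the first bound in (\ref{f1}). The second follows by interpolation and (\ref{sob}), because $\|z^n-Z^n\|_2\le cA$ and $\|z-I_\tau z\|_1\le c\sqrt\tau\,\tn{z_t}_1$.

By (\ref{ops}), $\eta^n=Q_hZ^n-Y^n$ solves
\[
\dd\eta^n+L_h^n\eta^{n,\theta}=(L_h^n+\lambda)(Q_h-R_h^n)Z^{n,\theta}+(Q_h-P_h)B\Pi v,\qquad\eta^0=(Q_h-P_h)y_0 .
\]
The operator $\Lambda^{-1}(L_h+\lambda)$ is bounded in $L^2$ by (\ref{low}). Lemma \ref{stab} with $j=0$, $k=-2$, together with (\ref{ri1}) and (\ref{Z1}), gives (\ref{f2}).

For any sequences $z^n$, $\Res^n$ satisfying (\ref{res}), the difference $\vartheta^n=R_h(t_n)z^n-Y^n$ solves
\begin{equation}\label{id}
\begin{gathered}
\dd\vartheta^n+L_h^n\vartheta^{n,\theta}=Q_h\Res^n+S^n,\qquad\|\vartheta^0\|_1\le ch\|y_0\|_2,\\
S^n=\dd[(R_h-Q_h)z]^n+L_h^nD^n+\lambda(Q_h-R_h^n)z^{n,\theta}+(Q_h-P_h)B\Pi v,
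\end{gathered}
\end{equation}
where
\[
D^n=\theta_n(R_h(t_n)-R_h^n)z^n+(1-\theta_n)(R_h(t_{n-1})-R_h^n)z^{n-1}.
\]
In case (E), $D^n=0$. In case (M), the first order term of the Taylor expansion of $D^n$ is $\theta_n(1-\theta_n)\tau_nR_h'(t_n^\theta)(z^n-z^{n-1})$. So (\ref{ri1}) and (\ref{ops}) give in both cases
\begin{equation}\label{D}
\|L_h^nD^n\|_0\le c\bar\tau\|z^n-z^{n-1}\|_2+c\bar\tau^2\max_l\|z^l\|_2 .
\end{equation}
Now take $z^n=Z^n$ and $\Res^n=0$. Then $\tn{S}_0\le c(h+\bar\tau)A$ by (\ref{ri1}) and (\ref{Z1}). Lemma \ref{stab} with $j=k=0$ yields $\|\vartheta^n\|_1\le c(h+\bar\tau)A$, and (\ref{f3}) follows from (\ref{fe}) and Lemma \ref{ritz}.
\end{proof}

Next we consider controls which are smooth on the scale $\ep$:
\begin{equation}\label{smooth}
v\in H^2(0,\infty;\R^m),\qquad v'(0)=0,\qquad\|v\|_{H^1}+\ep\|v''\|\le c .
\end{equation}

\begin{theorem}\label{nodal}
Let $v$ satisfy (\ref{smooth}), $z=G(Bv)$ and $Y=G_{h,\tau}(Bv)$. Then
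\[
\|z(t_n)-Y^n\|_\infty\le c\E\qquad\text{for } t_n\ge t_*/4 .
\]
\end{theorem}
\begin{proof}
Put $\xi=\ep^2+\bar\tau^2|\log\tau|$. We claim that the residual of $z$ in (\ref{res}) has a splitting $\Res=\Res_1+\Res_2$ with
\begin{equation}\label{claim}
\tn{\Res_1}_{-3}+\sum_n\tau_n\|\Res_2^n\|_{-2}+\sum_{j=1}^3\tn{\omega^{j/2}\Res}_{j-3}\le c\xi .
\end{equation}
Call a step initial if $t_{n-1}<\tau$. The initial steps have total length at most $2\tau$, and $\omega_n\le8\tau$ on them. By (\ref{r1}) and (\ref{res1}) we have $\|\Res^n\|_0\le c$ and $\|\Res^n\|_{-2}\le c\tau$, hence $\|\Res^n\|_{j-3}\le c\tau^{(3-j)/2}$ for $j=1,2,3$. So these steps contribute at most $c\tau^2$ to the last sum in (\ref{claim}). On all other steps $\omega_n\le8t$ for $t\in I_n$.

In case (E) we take $\Res_2=0$, and (\ref{claim}) follows from (\ref{res1}) and (\ref{r1}). In case (M) we put $q=Lz$ and
\[
\Res_2^n=(\theta_n-\tfrac12)(q^n-q^{n-1}),\qquad
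\Res_1^n=\big(L^nz^{n,\theta}-q^{n,\theta}\big)+\big(\tfrac12(q^n+q^{n-1})-\Pi q\big).
\]
Expanding $L$ at $t_n^\theta$ and using the error formula of the trapezoidal rule we find
\begin{align*}
\|\Res_1^n\|_k&\le c\tau_n\int_{I_n}\big(\|z\|_{k+2}+\|z_t\|_{k+2}+\|z_{tt}\|_{k+2}\big)dt,\\
\|\Res_2^n\|_k&\le c\frac{\tau_n}{\omega_n}\int_{I_n}\big(\|z\|_{k+2}+\|z_t\|_{k+2}\big)dt .
\end{align*}
By (\ref{r1}), (\ref{r3}) and (\ref{par}), the remaining contributions of $\Res_1$ to (\ref{claim}) are at most $c\tau^2\ep^{s/2-1}\le c\ep^2$. Next, $\|\Res_2^n\|_{-2}\le c\tau^2/\omega_n$ and $\sum\tau_n/\omega_n\le c|\log\tau|$. This bounds the second term of (\ref{claim}) and the contribution of $\Res_2$ for $j=1$. For $j=2,3$ that contribution is at most $c\tau^2(1+\tn{z_t}_1+\tn{t^{1/2}z_t}_2)$. This proves (\ref{claim}).

We apply Lemma \ref{stab} to $e^n=z(t_n)-Z^n$, first with $(j,k)=(0,-3)$ and then with $(1,-2)$, and obtain $\tn{\omega^{1/2}e^\theta}_0\le c\xi$. By (\ref{f2}) and (\ref{ri1}), $\vartheta^n=R_h(t_n)z(t_n)-Y^n$ therefore satisfies
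\[
\tn{\omega^{1/2}\vartheta^\theta}_0\le c(\xi+h^2).
\]
We turn to the term $S$ in (\ref{id}). We have $\dd[(R_h-Q_h)z]=\Pi[(R_h-Q_h)z_t+R_h'z]$ and
\[
\omega\|(R_h-Q_h)z_t\|_0\le c\big(h^2t\|z_t\|_2+\tau h\|z_t\|_1\big).
\]
In (\ref{D}) we bound $\|z^n-z^{n-1}\|_2$ by $c$ on the initial steps and by $\int_{I_n}\|z_t\|_2$ otherwise. With (\ref{r1}) this gives $\tn{\omega S}_0\le c(h^2+\tau^2)$. For $k=-1,0$ the discrete norm of $Q_h\Res^n$ of index $k$ is at most $c\|\Res^n\|_k$. The discrete version of Lemma \ref{stab}, with $(j,k)=(2,-1)$ and then $(3,0)$, now yields
\[
\tn{\omega\vartheta^\theta}_1+\max_n\omega_n^{3/2}\|\vartheta^n\|_1\le c(\xi+h^2).
\]
For $t_n\ge t_*/4$ we conclude from (\ref{fe}), (\ref{ri2}) and (\ref{r1}) that $\|z(t_n)-Y^n\|_\infty\le c(\rho\xi+\rho^3h^2)$. Finally, $\tau^2|\log\tau|\le\rho^2(h^2+\tau^2)$, as one sees by distinguishing $\tau\ge h$ and $\tau<h$.
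\end{proof}

The discrete optimal control does not satisfy (\ref{smooth}). For such controls we estimate time averages of the error.

\begin{theorem}\label{avg}
Let $v$ satisfy (\ref{smooth}) and let $w=\Pi w\in U$. Then, for $t\in[t_*,T]$,
\[
\big\|K_\ep\big(G(Bw)-G_{h,\tau}(Bw)\big)(t)\big\|_\infty\le c\big(\E+\E^{1/2}\|w-v\|_U\big).
\]
\end{theorem}
\begin{proof}
Put $[X]=\sup_t\|X\|_{s-1}+\tn{X}_s$ and $p=2/(2-s)\in[2,\infty]$. By interpolation, $\|X\|_{L^p(0,T';H^1)}\le[X]$. H\"older's inequality and (\ref{mr}) give
\begin{equation}\label{K}
\|K_\ep X(t)\|_1+\ep\|K_\ep X_t(t)\|_1\le c\ep^{s/2-1}\|X\|_{L^p(t_*/3,T';H^1)},\qquad[G_0(F)]\le c\tn{F}_{s-2}.
\end{equation}
We split $w=w_0+\Pi v$, where $\|w_0\|\le\|w-v\|_U$, and treat the two parts separately.

\emph{Step 1.} Let $z$, $Z$, $Y$ belong to the control $w_0$ and the initial value $0$. By linearity we may assume $\|w_0\|=1$. Estimate (\ref{f3}) and the maximum principle give $\|K_\ep(Z-Y)\|_\infty\le c\rho(h+\bar\tau)$. The function $e=z-Z$ is bounded in $H^2$, uniformly in time. In view of (\ref{sob}), the bound $\|K_\ep(z-Y)\|_\infty\le c\E^{1/2}$ follows once we show
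\begin{equation}\label{Ke}
\|K_\ep e(t)\|_1\le c\ep .
\end{equation}
In case (E) this is contained in (\ref{f1}). In case (M) put $q=LZ$. Then $e_t+Le=q(t_n^\theta)-q$ on $I_n$, and $e_t+Le=0$ for $t>T$. We write the right-hand side as $W_t+r$ with
\[
W(t)=\int_0^t(\Pi q-q)\,dt',\qquad r|_{I_n}=q(t_n^\theta)-\Pi q,
\]
and $W=r=0$ for $t>T$. Note that $W$ vanishes at all grid points. Since $Z$ is linear on $I_n$,
\[
\sup_{I_n}\big(\|q_t\|_{s-2}+\|q_{tt}\|_{s-2}\big)\le c\big(\|\dd Z^n\|_s+\max_l\|Z^l\|_s\big).
\]
The distance of $t_n^\theta$ from the midpoint of $I_n$ is $3\tau_n^2/\omega_n$. Hence (\ref{Z2}) implies
\[
\tn{W}_{s-2}+\tn{\omega r}_{s-2}\le c\tau^2,\qquad\tn{r}_{s-2}\le c\tau .
\]
With $X=G_0(W)$ we have $G_0(W_t)=X_t+G_0(L'X)$ and $tG_0(r)=G_0(tr)+G_0(G_0(r))$. Thus
\[
e=X_t+G_0(L'X)+t^{-1}G_0(tr)+t^{-1}G_0(G_0(r)).
\]
Here $[X]+[G_0(L'X)]+[G_0(tr)]\le c\tau^2$ and $\sup_t\|G_0(G_0(r))\|_1\le c\tau$. By (\ref{K}) and (\ref{par}),
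\[
\|K_\ep e(t)\|_1\le c(\tau^2\ep^{s/2-2}+\tau)\le c\ep,
\]
which is (\ref{Ke}).

\emph{Step 2.} Now let $z=G(Bv)$ and $Y=G_{h,\tau}(Bv)=G_{h,\tau}(B\Pi v)$. Theorem \ref{nodal} and the maximum principle give $\|K_\ep(I_\tau z-Y)\|_\infty\le c\E$. It remains to treat $e=G(B\Pi v)-I_\tau z$, which is again bounded in $H^2$. On $[0,T]$ put
\[
V(t)=\int_0^t(\Pi v-v)\,dt',\qquad\zeta(t)=z(t)-B\int_0^tv\,dt' .
\]
Then $V$ vanishes at the grid points and $\|V\|\le c\tau^2$. From $G_0(BV')=BV-G_0(LBV)$ and $\zeta-I_\tau\zeta=z-I_\tau z+BV$ we get
\[
e=(\zeta-I_\tau\zeta)-G_0(LBV).
\]
This remains true on $(T,T']$ if $V$ and $\zeta-I_\tau\zeta$ are extended by zero. Since $\zeta_{tt}=-L'z-Lz_t$, estimate (\ref{r2}) bounds $\zeta_{tt}$ in $L^p(t_*/4,T;H^1)$. Also $[G_0(LBV)]\le c\|V\|$. So $\|e\|_{L^p(t_*/3,T';H^1)}\le c\tau^2$. By (\ref{K}), (\ref{par}) and (\ref{sob}), $\|K_\ep e(t)\|_\infty\le c(\rho\ep^2+h^2)\le c\E$.
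\end{proof}

\section{Discretization of the optimal control problem}\label{s6}
For both schemes we use the variational discretization of \cite{HK}:
\begin{equation}\label{Ph}
\begin{cases}
\displaystyle\min_{v\in U}J_{h,\tau}(v):=\frac12\sum_{n=1}^N\tau_n\|\beta(t_n)(Y^n-y_g(t_n))\|_h^2+\frac\alpha2\|v\|^2\\[1ex]
\text{s.t. } Y=G_{h,\tau}(Bv),\quad Y^n(x_j)\ge0\ \text{ for all } j\text{ and }1\le n\le N .
\end{cases}
\end{equation}

\begin{lemma}\label{disc}
Problem (\ref{Ph}) has a unique solution $u_h$. It satisfies $u_h=\Pi u_h$, $\|u_h\|\le C_0$ and, for $\eta\ge0$,
\begin{equation}\label{VIh}
(J_{h,\tau}'(u_h),v-u_h)_U\ge-c\eta\qquad\text{if }\|v\|\le C_0\text{ and } G_{h,\tau}(Bv)(t_n)\ge-\eta,\ 1\le n\le N .
\end{equation}
Moreover,
\begin{equation}\label{grad}
\|J_{h,\tau}'(v)-J'(v)\|\le c(h+\tau)(1+\|v\|),\qquad v\in U .
\end{equation}
\end{lemma}
\begin{proof}
We have $(J'(v)-\alpha v,w)=\int_0^T\Phi\,dt$ with $\Phi=(\beta^2(G(Bv)-y_g),G_0(Bw))$, and $\|\Phi\|_{W^{1,1}(0,T)}\le c(1+\|v\|)\|w\|$. We replace the integral by $\sum\tau_n\Phi(t_n)$, and then the states and the product by their discrete versions. By (\ref{f1}), (\ref{f3}) and (\ref{fe}) this gives (\ref{grad}). In the same way $J_{h,\tau}(0)\le J(0)+c(h+\tau)\le J(0)+1$.

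Lemma \ref{first} shows $G_{h,\tau}(0)(t_n)\ge\delta/2$. So $0$ is feasible, $u_h$ exists and is unique, and $\|u_h\|\le C_0$. Inequality (\ref{VIh}) follows like (\ref{VI}). Finally, replacing $v$ by $\Pi v$ leaves the discrete state unchanged and does not increase the norm, whence $u_h=\Pi u_h$.
\end{proof}

\section{Error estimate for the optimal control problem}\label{s7}
\begin{theorem}\label{main}
Assume (\ref{ass}), $\alpha>0$ and $y_g\in H^1(0,T;L^2(\Gamma))$, and let the meshes be as in Section \ref{s4}. There are $c,c_0>0$ such that the following holds for every time grid with $h,\tau\le c_0$, and in case (M) also $\rho(h)\tau\le c_0$. Let $u$ and $u_h$ solve (\ref{P}) and (\ref{Ph}), with states $y=G(Bu)$ and $Y=G_{h,\tau}(Bu_h)$. Then
\[
\max_{1\le n\le N}\|y(t_n)-Y^n\|_h^2+\int_0^T|u-u_h|^2dt\le
\begin{cases}
c\big(\rho(h)^3h^2+\rho(h)^2\tau\big)&\text{in case (E)},\\[0.5ex]
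c\rho(h)^3\big(h^2+\tau^{8/(6-s)}\big)&\text{in case (M)}.
\end{cases}
\]
\end{theorem}
\begin{proof}
It suffices to bound the left-hand side by $c\E$. With $d=\|u-u_h\|$ we have
\begin{equation}\label{split}
\alpha d^2\le(J'(u),u-u_h)_U+(J'(u_h),u_h-u)_U=:\mathcal I_1+\mathcal I_2 .
\end{equation}
Put $v=M_\ep u$ and $v_h=M_\ep u_h$. Both have norm at most $C_0$. By Theorem \ref{H1}, (\ref{m1}) and (\ref{m2}), $v$ satisfies (\ref{smooth}), and
\[
\|u-v\|\le c\ep,\qquad\|v_h\|_{H^1}\le c(1+d/\ep).
\]
Since $J'(u)\in H^1(0,\infty;\R^m)$ vanishes for $t>T$, the identity in (\ref{m1}) gives
\begin{equation}\label{weak}
|(J'(u),v-u)_U|\le c\ep^2,\qquad|(J'(u),v_h-u_h)_U|\le c(\ep^2+\ep d).
\end{equation}

We begin with $\mathcal I_1$. The nodal constraints and the maximum principle imply $Y\ge0$ on $\Gamma\times[t_1,T']$, hence $K_\ep Y\ge0$. By Lemma \ref{comm} and Theorem \ref{avg}, on $\Gamma\times[t_*,T]$,
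\[
G(Bv_h)\ge K_\ep G(Bu_h)-c(\ep^2+\ep d)\ge-c(\E+\E^{1/2}d).
\]
For $t\le t_*$ we have (\ref{early}). So (\ref{VI}) and (\ref{weak}) yield
\[
\mathcal I_1=(J'(u),u-v_h)_U+(J'(u),v_h-u_h)_U\le c(\E+\E^{1/2}d).
\]

For $\mathcal I_2$ we note that $G_{h,\tau}(Bv)(t_n)\ge-c\E$ for all $n$. For $t_n\ge t_*$ this follows from (\ref{almost}) and Theorem \ref{nodal}, and for $t_n<t_*$ from (\ref{early}) and Lemma \ref{first}. By (\ref{VIh}), (\ref{grad}) and (\ref{weak}),
\begin{align*}
\mathcal I_2&=(J_{h,\tau}'(u_h),u_h-v)_U+(J'(u_h)-J_{h,\tau}'(u_h),u_h-v)_U\\
&\qquad+(J'(u_h)-J'(u),v-u)_U+(J'(u),v-u)_U\\
&\le c\big(\E+(h+\tau)(d+\ep)+d\ep+\ep^2\big)\le c(\E+\E^{1/2}d).
\end{align*}
Now (\ref{split}) and Young's inequality give $d^2\le c\E$. Finally, $\|y(t_n)-Y^n\|_h\le c(d+h+\tau)$ by (\ref{mr}), (\ref{f1}) and (\ref{f3}).
\end{proof}

\section{Lower bounds for the error in time}\label{s8}
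Solutions of semi-infinite programs may depend on perturbations only H\"older continuously, with exponent $1/2$, cf.\ \cite{BSh}. We show that the error of the Euler scheme can act as such a perturbation.

\begin{theorem}\label{lower}
Let $\Gamma$ be the stationary unit sphere, $\alpha=1$, $m=2$, and let $k\ge2$ be even. There are $T>0$, polynomials $f_1$, $f_2$, $y_0$ with $y_0>0$ on $\Gamma$, a target $y_g\in H^1(0,T;L^2(\Gamma))$ and $c>0$ such that on uniform time grids with $N$ even and large, and for $h\le\tau^2$,
\[
\|u-u_h\|\ge c\tau^{k/(2k-1)}\quad\text{in case (E)},\qquad\|u-u_h\|\ge c\tau\quad\text{in case (M)}.
\]
\end{theorem}
Since $k/(2k-1)\to1/2$, the power of $\tau$ in Theorem \ref{main} cannot be increased in case (E). Nor can it be increased in case (M) with $s=2$.

\begin{proof}
\emph{The data.} Here $L=-\Delta_\Gamma$ and $\beta=1$, and $x_1,x_2,x_3$ denote the Cartesian coordinates. A homogeneous polynomial $P$ of degree $l$ satisfies $\Delta_\Gamma P=\Delta_{\R^3}P-l(l+1)P$. So the finite-dimensional space $\mathcal P$ of polynomials in $(x_2,x_3)$ which are even in $x_3$ and of degree at most $\max\{k,5\}$ is invariant under $\Delta_\Gamma$. Take
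\[
f_1=x_3^2,\qquad f_2=\operatorname{Re}(x_2+ix_3)^k .
\]
The function $f_2$ is an eigenfunction of $\Delta_\Gamma$ with mean value zero. Let $\bar t=T/2$ and $r=t-\bar t$. Define $\varphi$, $\psi$ by the ordinary differential equations in $\mathcal P$
\[
\varphi_t-\Delta_\Gamma\varphi=-11f_1,\quad\varphi(\bar t)=x_3^4,\qquad
\psi_t-\Delta_\Gamma\psi=0,\quad\psi(\bar t)=x_2x_3^4 .
\]
Both $\varphi$ and $\psi/x_2$ are combinations of $1$, $x_3^2$, $x_3^4$. Up to terms $O(|r|(r^2+x_3^4))$,
\[
\varphi=r^2+rx_3^2+x_3^4,\qquad\psi=x_2(12r^2+12rx_3^2+x_3^4).
\]
We fix $T$ so small that $\varphi+\psi/100\ge\frac14(r^2+x_3^4)$ on $\Gamma\times[0,T]$, and put
\[
y_0=(\varphi+\psi/100)(0),\qquad u_1=-11+11\max\{r,0\}/\bar t,\qquad u_2=0 .
\]
Then $y=G(Bu)$ equals $\varphi+\psi/100$ for $t\le\bar t$ and is not smaller afterwards, because $f_1\ge0$. Hence
\begin{equation}\label{growth}
y\ge\tfrac14(r^2+x_3^4),\qquad y(\bar t)=0\ \text{ on the equator }x_3=0 .
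\end{equation}
At $x^*=(1,0,0)$ we have $G_0(Bw)(x^*,\bar t)=(g_0,w_1)$ with $g_0=\frac13\max\{1-e^{6r},0\}$. For $\nu=11/T$ the jumps of $\nu g_0'$ and $u_1'$ at $\bar t$ agree. So $g=\nu g_0-u_1$ belongs to $W^{2,\infty}(0,T)$, and $g(T)=0$. Put $y_g=y+\frac3{4\pi}g'$. Then $p=\frac3{4\pi}g$ solves (\ref{adj}), and $J'(u)=(\nu g_0,0)$. Consequently
\begin{equation}\label{exopt}
(J'(u),v-u)=\nu G_0(B(v-u))(x^*,\bar t)=\nu G(Bv)(x^*,\bar t),
\end{equation}
which shows that $u$ solves (\ref{P}). As $u_1$ has a constant nonzero slope on $(\bar t,T)$, we have $\|u-u_h\|\ge\|u-\Pi u\|\ge c\tau$. This settles case (M).

\emph{The Euler states.} In case (E) put $\mu=\tau^{k/(2k-1)}$, so that $\tau=o(\mu)$ and $\mu^2\ge\tau^{4/3}$. The semidiscrete state $Z[v]$ of a control $v$ takes values in $\mathcal P$. For $\|v\|\le C_0$ and small $\tau$, (\ref{f3}) gives
\begin{equation}\label{exh}
\max_n\|Z[v](t_n)-G_{h,\tau}(Bv)(t_n)\|_\infty\le c\rho h\le\mu^2 .
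\end{equation}
On the equator,
\[
Z[v](\bar t)=\ell(v)+a_\tau x_2+W(v_2)x_2^k,\qquad\ell(v):=Z[v](x^*,\bar t).
\]
Here $\ell$ depends only on $v_1$, and $W$ is linear with $|W(v_2)|\le c\|v_2\|$ and $W(1)\ge c>0$. From
\[
(1-\tau\Delta_\Gamma)^{-N/2}\psi(0)=\psi(\bar t)+\tfrac12\tau\bar t\,\psi_{tt}(\bar t)+O(\tau^2)
\]
we find $a_\tau=\frac{12}{100}\bar t\tau+O(\tau^2)$. By the choice of $\mu$, for every $b>0$,
\begin{equation}\label{min}
\min_{\xi\in\R}\big(a_\tau\xi+b\mu\xi^k\big)=-c_\tau b^{-1/(k-1)}\mu^2,
\end{equation}
where $c_\tau$ lies between two positive constants independent of $b$ and $\tau$. For fixed $b$ the minimizer tends to $0$ as $\tau\to0$. Furthermore, (\ref{grad}), (\ref{exopt}), the first bound in (\ref{f1}) and the equivalence of norms on $\mathcal P$ give
\begin{equation}\label{cost}
J_{h,\tau}(v)-J_{h,\tau}(u)=\nu(\ell(v)-\ell(u))+O(\|v-u\|^2+\tau^2),\qquad\|v\|\le C_0 .
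\end{equation}

\emph{A competitor.} Let $v=u+(\mu_1,\mu)$, with the constant $\mu_1$ chosen such that $\ell(v)=C_1\mu^2$. The constant $C_1$ is fixed below. We have $\ell(u)=O(\tau)$, and the slope of $\ell(v)$ in $\mu_1$ tends to $\int g_0\,dt>0$. So $|\mu_1|\le\mu$ for small $\tau$. The differences $E^n=Z[v](t_n)-y(t_n)\in\mathcal P$ satisfy
\[
E^n=O(\mu),\qquad \dd E^n=\Delta_\Gamma E^n+B(v-u)+O(\tau)=O(\mu),
\]
with constants independent of $C_1$. Since $E^n$ is even in $x_3$,
\[
|E^n(x_2,x_3)-E^{N/2}(x_2,0)|\le c\mu(|r|+x_3^2),\qquad r=t_n-\bar t .
\]
With (\ref{growth}) and (\ref{min}) we obtain
\[
Z[v](t_n)\ge\tfrac14(r^2+x_3^4)-c\mu(|r|+x_3^2)+C_1\mu^2-c\mu^2\ge\mu^2
\]
for a sufficiently large $C_1$. By (\ref{exh}), $v$ is feasible for (\ref{Ph}). Hence $J_{h,\tau}(u_h)\le J_{h,\tau}(v)$, and (\ref{cost}) gives
\begin{equation}\label{up}
\ell(u_h)\le c\big(\mu^2+\|u-u_h\|^2\big).
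\end{equation}

\emph{Conclusion.} Suppose that $\|u-u_h\|\le b\mu$ with $0<b\le1$. The feasibility of $u_h$ and (\ref{exh}) imply
\[
\ell(u_h)+a_\tau\xi+cb\mu\xi^k\ge-\mu^2\qquad\text{for }|\xi|\le1 .
\]
For small $\tau$, (\ref{min}) then gives $\ell(u_h)\ge(c'b^{-1/(k-1)}-1)\mu^2$ with $c'>0$ independent of $b$. This contradicts (\ref{up}) if $b$ is a sufficiently small constant.
\end{proof}

\end{document}
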